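# Size-Independent Discriminability of Single-Layer Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable graph filters resolve only the low eigenvalues of a graph. The nonlinearity of a graph neural network (GNN) can move high-eigenvalue information into that band. We ask whether this advantage survives as the graph grows: can one fixed GNN keep every pair of well-separated bounded signals apart in the low band, by a margin independent of the number of nodes? On grids and on expanders it cannot, at any depth. We prove that an arbitrarily small random relative perturbation of the graph gives a single-layer GNN such a margin, provided that most nodes have weight in the low band. If that band holds $K$ of the $N$ eigenvalues and is evenly spread, $O(N/K)$ one-tap filters achieve margin $e^{-O(N/K)}$. Both orders are optimal for single-layer GNNs whose filters are flat above the cutoff. For randomly perturbed graphs of bounded degree, a size-independent margin exists at every cutoff if and only if the graphs are amenable.

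## 1. Introduction

GNNs process network data by alternating graph filters with pointwise nonlinearities. Their parameters do not refer to the number of nodes, so one model can run on networks of very different sizes. Guarantees for such a model are most useful when they too are independent of size.

A leading explanation of the success of GNNs comes from stability. Filters that tolerate relative perturbations of the graph are nearly flat at high eigenvalues, and the nonlinearity compensates by creating low-eigenvalue content [2]. This argument descends from the theory of scattering transforms [3] and has been extended to geometric graphs [4]. Pfrommer, Ribeiro and Gama [1] formalized it by calling two signals discriminable when their features differ below a cutoff frequency. They showed that a monotone nonlinearity after a low-pass filter loses no discriminability, which parallels the recovery of companded bandlimited signals [5]. They also argued that $\tanh$ separates additional pairs. Their results do not say how far apart the features are.

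The closest quantitative results concern sum pooling and message passing. Analytic activations give injective multiset embeddings whose width grows with the size of the multiset, and these are never bi-Lipschitz [6]. Hölder bounds in expectation over the parameters are known for inputs of bounded size. For sums of smooth activations, the Hölder exponent is at least that size [7].

In this paper we study the worst-case margin behind the definition of [1].

- We prove a size-independent lower bound for randomly perturbed support matrices (Theorem 1).
- We prove that its width and margin have the optimal order (Theorem 2).
- We characterize the bounded-degree graphs that admit such a bound at every cutoff (Theorem 3).
- We determine the logarithm of the best margin on grids, up to constants (Corollary 1).

To our knowledge, no margin for this notion that is uniform over both signal pairs and graph sizes was previously known.

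Several ideas are borrowed. Randomly perturbing a worst-case instance is the method of smoothed analysis [8]. To first order, our perturbation acts as a random demodulator [9], or a node-variant filter [10]. The scale $e^{-\Theta(N/K)}$ is familiar from balancing independent Gaussian vectors [11]. The new difficulty is that our $K\times N$ measurement matrix consists of eigenvectors. It depends nonlinearly on only $N$ random numbers, and no eigengap is available.

Section 2 fixes notation. Section 3 defines the margin and states the main results. Section 4 works out the case of grids, and Section 5 concludes. All proofs are in the Appendix.

## 2. Graph Neural Networks

A graph on $N$ nodes is described by a real symmetric support matrix $A$, with orthonormal eigenvectors $v_k$ and eigenvalues $\lambda_k$. We always have $\|A\|\le2$. A graph filter is a matrix $h(A)$, where the frequency response $h$ is continuous on $[-2,2]$.

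A single-layer GNN of width $F$ maps a signal $x\in\mathbb R^N$ to the features
$$\Phi^f(x)=\sigma\big(h^f(A)x+b^f\mathbf 1\big),\qquad f=1,\dots,F, \tag{1}$$
where $\sigma$ is 1-Lipschitz and acts entrywise. In a deeper GNN, each feature is $\sigma$ applied to a sum of filtered features of the previous layer, plus a constant. Our constructions use no biases, and our impossibility results allow them.

Fix a cutoff $\lambda_C\in(0,1]$. Let $P$ be the orthogonal projector onto the eigenvectors with $|\lambda_k|\le\lambda_C$, and let $K$ be its rank. In [1] the cutoff is the point beyond which filters satisfying $|\lambda h'(\lambda)|\le C$ are treated as constant. More stability therefore means a lower cutoff.

Write $h=(h^1,\dots,h^F)$. We call (1) *flat* if $h(\lambda)$ equals a fixed vector $h_\infty$ for $|\lambda|>\lambda_C$. We call it *normalized* if $\|h(\lambda)\|\le1$ for all $\lambda$, which prevents margins from being inflated by rescaling. All our positive results use the flat, normalized network
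$$\Phi^f(x)=\sigma\Big(\frac{x}{2f}\Big),\qquad f=1,\dots,F. \tag{2}$$

Finally, let $S$ be a support matrix with $\|S\|\le1$ and let $0<\eta\le1/4$. The *random relative perturbation* of $S$ is
$$S_\omega=e^{\Omega}Se^{\Omega},\qquad \Omega=\operatorname{diag}(\omega),\qquad \omega\text{ uniform on }[-\eta,\eta]^N. \tag{3}$$
It has the same sparsity pattern as $S$ and satisfies $\|S_\omega-S\|\le e^{2\eta}-1\le3\eta$. To first order it equals $S+\Omega S+S\Omega$, which is the perturbation model of [2].

## 3. Discriminability

### 3.1 Notion of margin

In [1], a pair $x,y$ is nondiscriminable when $P\Phi^f(x)=P\Phi^f(y)$ for all $f$. We measure how far a network stays from this situation.

**Definition 1.** The *margin* of $\Phi$ at resolution $\varepsilon\in(0,1]$ is
$$\mu(\varepsilon)=\min_{\substack{x,y\in[-1,1]^N\\ \|x-y\|\ge\varepsilon\sqrt N}}\ \Big(\frac1N\sum_{f}\big\|P\big(\Phi^f(x)-\Phi^f(y)\big)\big\|^2\Big)^{1/2}.$$

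If the low-band features are known with root-mean-square error below $\mu(\varepsilon)/2$, they determine every bounded signal to root-mean-square error below $\varepsilon$. The margin is nondecreasing in $\varepsilon$.

The relevant property of the graph is the *leverage*
$$\ell_i(A,\lambda)=\sum_{k:\,|\lambda_k|\le\lambda}[v_k]_i^2 .$$
This is the share of the energy of an impulse at node $i$ that lies below $\lambda$. At $\lambda=\lambda_C$ its average over the nodes is $K/N$.

**Definition 2.** The matrix $A$ is *$(\alpha,\varepsilon)$-covered* if $\ell_i(A,\lambda_C/64)\ge\alpha$ for all but at most $\varepsilon^2N/16$ nodes.

### 3.2 Size-independent discriminability of GNNs

Our main result shows that, after a random perturbation, a low band that detects most impulses lets a GNN discriminate all signals.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\lambda_C,\alpha,\varepsilon\in(0,1]$ and $\eta\in(0,1/4]$, and let $S$ be any symmetric matrix with $\|S\|\le1$. Outside an event of probability at most $2e^{-\varepsilon^2N/8}$, both statements below hold on $S_\omega$ whenever $S_\omega$ is $(\alpha,\varepsilon)$-covered.*

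*(a) For a width $F=F(\alpha,\varepsilon)\le c/(\alpha\varepsilon^2)$, the network (2) in which $\sigma$ clips its argument to $[-\frac1{2F},\frac1{2F}]$ satisfies*
$$\mu(\varepsilon)\ \ge\ \eta^2\lambda_C^8\,(\varepsilon/2)^{c/\alpha}.$$

*(b) The network (2) with $\sigma=\tanh$ satisfies $\mu(\varepsilon)\ge\delta$, where the width and $\delta>0$ depend only on $\lambda_C,\alpha,\varepsilon,\eta$.*

*Proof.* See Appendix. ∎

The networks in Theorem 1 are chosen before $N$, $S$ and $\omega$, while the signals may be chosen afterwards. Nothing is assumed about degrees or eigengaps.

The proof also allows $P$ to be replaced by a smooth low-pass filter $g(A)$ with $\|g(A)-g(A')\|\le c\|A-A'\|/\lambda_C$. The whole map, readout included, is then stable with a size-independent constant.

Next we show that the width, the exponential loss and a leverage hypothesis are all needed.

**Theorem 2.** *Let $A$ be any support matrix with $K\ge1$.*

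*(a) If $K\le3N/4$, every linear filter bank has $\mu(1)=0$. If $FK\le3N/4$, so does every GNN of any depth with $F$ output features.*

*(b) Every flat, normalized single-layer GNN, of any width, satisfies*
$$\mu(1)\le24\,e^{-N/(8K)}.$$
*It also satisfies $\mu(\varepsilon)\le6\sqrt\alpha$ if at least $\varepsilon^2N/4$ nodes have $\ell_i(A,\lambda_C)\le\alpha$.*

*Proof.* See Appendix. ∎

Suppose that $\alpha$ is comparable to $K/N$ and that $\varepsilon$ is fixed. Theorem 1 then gives width $O(N/K)$ and margin $\eta^2\lambda_C^8e^{-O(N/K)}$. By Theorem 2, neither occurrence of $N/K$ can be reduced by more than a constant factor.

We now determine which graphs allow a uniform margin however low the cutoff is. Let $G_n$ be unweighted graphs with $N_n\to\infty$ nodes, degrees at most $\Delta$, and Laplacians $L_n$. Let $U_n(\theta,R)$ be the set of nodes $i$ such that every nonempty subset $T$ of the $R$-hop ball around $i$ has more than $\theta|T|$ edges leaving it. The sequence is *amenable* if
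$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac{|U_n(\theta,R)|}{N_n}=0\qquad\text{for every }\theta>0.$$

Graphs of uniformly subexponential growth are amenable. So are bounded-degree planar graphs, since deleting a small fraction of their edges leaves components of bounded size [12]. Expanders are not amenable.

**Theorem 3.** *Fix $\eta\in(0,1/4]$ and perturb $L_n/(2\Delta)$ as in (3). The following are equivalent.*

*(i) The sequence $G_n$ is amenable.*

*(ii) For all $\lambda_C,\varepsilon\in(0,1]$ there are $F$ and $\delta>0$ such that the $\tanh$ network (2) has $\mu(\varepsilon)\ge\delta$ with probability tending to one.*

*(iii) For all $\lambda_C,\varepsilon\in(0,1]$ there are a GNN of any depth and a $\delta>0$, both independent of $n$, such that $\mu(\varepsilon)\ge\delta$ with probability tending to one.*

*Proof.* See Appendix. ∎

The filters in (iii) need not be flat. Thus neither depth nor sharper filters enlarge the class of graphs on which the single $\tanh$ layer succeeds.

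*Remark.* We do not use the constant-secant criterion of [1, Theorem 2], which is not necessary for nondiscriminability. Take the Laplacian of a connected graph on four nodes with $K=1$, one filter vanishing above the cutoff, and the identity filter. Under $\tanh$, the signals $(1,-1,\frac12,-\frac12)$ and $0$ are nondiscriminable, yet their secants are not constant.

## 4. An Example

In place of simulations, we treat a family of graphs on which the tradeoff can be computed.

**Graph topology.** Consider the periodic grid $(\mathbb Z/n\mathbb Z)^d$ with $n$ even, Laplacian $L$ and support matrix $S=L/(4d)$. Let $\lambda_C\le1/2$.

**Models.** Let $\mu^*$ be the supremum of $\mu(1)$ on $S_\omega$ over all flat, normalized single-layer GNNs. The width, filters, biases and nonlinearity may all depend on $\omega$.

**Corollary 1.** *On the unperturbed grid, every GNN of any depth has $\mu(1)=0$. For fixed $\lambda_C$ and $\eta\in(0,1/4]$, with probability tending to one as $n\to\infty$,*
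$$\eta^2\exp\big(-c_d\lambda_C^{-d/2}\big)\ \le\ \mu^*\ \le\ 36\min\Big\{\eta,\ \exp\big(-\lambda_C^{-d/2}/c_d\big)\Big\},$$
*where $c_d$ depends only on $d$. The lower bound is achieved by (2) with width at most $c_d\lambda_C^{-d/2}$.*

*Proof.* See Appendix. ∎

**Discussion.** When $\lambda_C$ or $\eta$ is small, $\log(1/\mu^*)$ is of order $\lambda_C^{-d/2}+\log(1/\eta)$. Some disorder is indispensable, but reducing it costs only a power of $\eta$. Lowering the cutoff, which is what stability asks for, has an exponential cost that no width can offset.

## 5. Conclusions

We showed that the discriminability supplied by a pointwise nonlinearity can persist on arbitrarily large graphs, for all well-separated pairs of bounded signals at once. For randomly perturbed graphs of bounded degree, this happens at every cutoff exactly when the graphs are amenable. When the low band is evenly spread, the required width is of order $N/K$, and the best flat single-layer margin is exponentially small in $N/K$.

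Our constants are far from practical. We have not determined whether deeper networks or non-flat filters can make the margin polynomial in $K/N$. It is also open whether the width can be made independent of the resolution $\varepsilon$.

## References

[1] S. Pfrommer, A. Ribeiro, F. Gama, "Discriminability of single-layer graph neural networks," arXiv:2010.08847.

[2] F. Gama, J. Bruna, A. Ribeiro, "Stability properties of graph neural networks," arXiv:1905.04497.

[3] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, 2012.

[4] Z. Wang, L. Ruiz, A. Ribeiro, "Geometric graph filters and neural networks: Limit properties and discriminability trade-offs," arXiv:2305.18467.

[5] H. J. Landau, W. L. Miranker, "The recovery of distorted band-limited signals," *J. Math. Anal. Appl.*, 1961.

[6] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," arXiv:2306.06529.

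[7] Y. Davidson, N. Dym, "On the Hölder stability of multiset and graph neural networks," arXiv:2406.06984.

[8] D. Spielman, S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

[9] J. Tropp, J. Laska, M. Duarte, J. Romberg, R. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, 2010.

[10] F. Gama, B. Anderson, S. Sojoudi, "Node-variant graph filters in graph neural networks," arXiv:2106.00089.

[11] P. Turner, R. Meka, P. Rigollet, "Balancing Gaussian vectors in high dimension," *COLT*, 2020.

[12] R. Lipton, R. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, 1980.

[13] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[14] K. Ball, "Volumes of sections of cubes and related problems," *Lecture Notes in Math.* 1376, 1989.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[16] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, 1985.

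[17] J. Dodziuk, "Difference equations, isoperimetric inequality and transience of certain random walks," *Trans. Amer. Math. Soc.*, 1984.

[18] T. Delmotte, "Parabolic Harnack inequality and estimates of Markov chains on graphs," *Rev. Mat. Iberoamericana*, 1999.

## Appendix

The letter $c$ denotes absolute constants that may change from line to line. Fix a smooth function $g_0:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put
$$g(\lambda)=g_0(\lambda/\lambda_C),\qquad \lambda_0=\lambda_C/64.$$
Then $\|g(A)z\|\le\|Pz\|$ for all $z$.

The central estimate says that a fixed vector is very unlikely to be almost high-pass. The base of the exponential can be made arbitrarily small, which will permit a union bound.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/10]$ such that the following holds. Let $0<\rho\le\min\{\eta,c_0\alpha^2\lambda_C^4\}$, let $s\ge1$, and let $z\in[-2,2]^N$ have at most $s$ nonzero entries. Call $\omega$ bad for $(z,s)$ if*

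1. *$\|g(S_\omega)z\|\le2\rho^2\sqrt s$, and*
2. *at least $0.49s$ nodes have both $|z_i|\ge1$ and $\ell_i(S_\omega,\lambda_0)\ge\alpha$.*

*Then $\omega$ is bad with probability at most $\rho^{\alpha s/1200}$.*

**Proof.** Partition $[-\eta,\eta]^N$ into congruent cubes with side between $\rho/2$ and $\rho$. It suffices to bound the conditional probability in a cube that contains a bad point $\omega^*$.

Put $A=S_{\omega^*}$, and let $Q$ be its spectral projector for $[-\lambda_0,\lambda_0]$. Write the points of the cube as $\omega=\omega^*+\xi$ and put $\Xi=\operatorname{diag}(\xi)$. Then $\|\Xi\|\le\rho$ and $S_\omega=e^\Xi Ae^\Xi$.

*Linearization.* Write $g(A)=\int\hat g(t)e^{\mathrm itA}dt$. For symmetric $E$, Duhamel's formula gives
$$\|Dg_A[E]\|\le\|E\|\int|t\hat g(t)|\,dt\le\frac{c\|E\|}{\lambda_C},$$
$$\|g(A+E)-g(A)-Dg_A[E]\|\le\frac{\|E\|^2}2\int t^2|\hat g(t)|\,dt\le\frac{c\|E\|^2}{\lambda_C^2}.$$
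Take $E=S_\omega-A$, for which $\|E\|\le c\rho$ and $\|E-\Xi A-A\Xi\|\le c\rho^2$. Define the linear map
$$J\xi=-Q\,Dg_A[\Xi A+A\Xi]\,z.$$
We have $\|z\|\le2\sqrt s$, and condition 1 holds at $\omega^*$. Hence every bad point of the cube satisfies
$$\|J\xi\|\le c\rho^2\lambda_C^{-2}\sqrt s. \tag{4}$$

*A formula for $J$.* The Daleckii–Krein formula [13, Ch. V] gives
$$v_k^{\mathsf T}Dg_A[\Xi A+A\Xi]v_j=\frac{g(\lambda_k)-g(\lambda_j)}{\lambda_k-\lambda_j}(\lambda_k+\lambda_j)\ v_k^{\mathsf T}\Xi v_j,$$
where the quotient is read as $g'(\lambda_k)$ when $\lambda_j=\lambda_k$. Let $|\lambda_k|\le\lambda_0$. The coefficient of $v_k^{\mathsf T}\Xi v_j$ vanishes if $|\lambda_j|\le\lambda_C/2$. Otherwise it equals
$$-(1-g(\lambda_j))\Big(1+2\sum_{m\ge1}(\lambda_k/\lambda_j)^m\Big).$$
For $m\ge0$ let $u_m=A^{-m}(I-g(A))z$, where the function $\lambda^{-m}(1-g(\lambda))$ is zero near the origin. Then $\|u_m\|\le2\sqrt s\,(2/\lambda_C)^m$ and
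$$J=Q\operatorname{diag}(u_0)+2\sum_{m\ge1}A^mQ\operatorname{diag}(u_m). \tag{5}$$

*Many singular values of $J$ are large.* With absolute values taken entrywise, let
$$r=|g(A)z|+2\sum_{m\ge1}(2\lambda_0)^m|u_m|.$$
Since $4\lambda_0/\lambda_C=1/16$, we have $\|r\|\le(2\rho^2+4/15)\sqrt s\le0.29\sqrt s$. So at most $0.34s$ nodes have $r_i>1/2$. By condition 2 at $\omega^*$, there is a set $T$ of at least $s/8$ nodes with
$$|z_i|\ge1,\qquad r_i\le1/2,\qquad \|Qe_i\|^2\ge\alpha.$$
Let $J_T$ consist of the corresponding columns of $J$. From (5) and $u_0=z-g(A)z$,
$$\|Je_i\|\ge(|z_i|-r_i)\|Qe_i\|\ge\frac{\sqrt\alpha}2\quad(i\in T),\qquad \|J_T\|\le\frac52+\sum_{m\ge1}\frac{2^{-m}}2=3.$$
Let $R$ be the number of singular values of $J_T$ that are at least $\sqrt{\alpha/8}$. Then
$$\alpha|T|/4\le\|J_T\|_{\rm F}^2\le9R+\alpha|T|/8,$$
so $R\ge\alpha|T|/72\ge\alpha s/600$.

*Volume estimate.* Condition on the coordinates outside $T$. Project $\xi_T$ onto the span of the top $R$ right singular vectors of $J_T$. By (4), the bad points project into a ball of radius $a=c\rho^2\lambda_C^{-2}\sqrt{s/\alpha}$.

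Ball's theorem [14] states that a central section of codimension $R$ of a unit cube has volume at most $2^{R/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. The projection of $\xi_T$ therefore has density at most $(2\sqrt2/\rho)^R$.

An $R$-dimensional ball of radius $a$ has volume at most $(a\sqrt{2\pi e/R})^R$. Using $s/R\le600/\alpha$, the conditional probability of a bad point is at most
$$\Big(\frac{c\rho}{\alpha\lambda_C^2}\Big)^R\le\rho^{R/2}\le\rho^{\alpha s/1200},$$
provided that $c_0$ is small enough. ∎

**Proof of Theorem 1.** Set
$$\beta=\frac{\varepsilon^2}8,\qquad \kappa=\frac\alpha{7200},\qquad M=\Big\lceil\frac{2}{\kappa\beta}\Big\rceil,\qquad \rho=c_0\eta\alpha^2\lambda_C^4\Big(\frac\beta{40}\Big)^{2400/\alpha}.$$

*Step 1: vectors with mostly integer entries.* For each integer $s\in[\beta N,N]$, let $\mathcal Z_s$ consist of the vectors obtained as follows. Choose $s$ nodes and put zeros elsewhere. Give at most $\kappa s$ of the chosen nodes values in $\rho^2\mathbb Z\cap[-2,2]$, and give the others values in $\{\pm1,\pm2\}$. Then
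$$|\mathcal Z_s|\le\binom Ns5^s(5/\rho^2)^{\kappa s}\le(5e/\beta)^s\rho^{-3\kappa s}.$$
By Lemma 1, the probability that $\omega$ is bad for some $(z,s)$ with $z\in\mathcal Z_s$ is at most
$$\sum_{s\ge\beta N}\Big(\frac{5e}\beta\rho^{\alpha/2400}\Big)^s\le\sum_{s\ge\beta N}e^{-s}\le2e^{-\beta N}.$$
Exclude this event, and assume that $S_\omega$ is $(\alpha,\varepsilon)$-covered.

Let $z\in[-2,2]^N$ have exactly $s\ge\beta N$ nonzero entries, at most $\kappa s$ of them noninteger. Round the noninteger entries toward zero to multiples of $\rho^2$. This gives $\tilde z\in\mathcal Z_s$ with $\|z-\tilde z\|\le\rho^2\sqrt s$.

At most $\beta N/2\le s/2$ nodes have leverage below $\alpha$, so $\tilde z$ meets condition 2 of Lemma 1. It must therefore violate condition 1. Hence
$$\|Pz\|\ge\|g(S_\omega)z\|\ge\rho^2\sqrt{s}\ge\rho^2\sqrt{\beta N}. \tag{6}$$

*Step 2: every separated pair produces such a vector.* For $j\ge0$ let $\chi_j(t)$ be $Mt$ clipped to $[-j,j]$. Put $\phi_j=\chi_j-\chi_{j-1}$ for $j=1,\dots,M$. Each $\phi_j$ is odd, continuous, nondecreasing and bounded by one in absolute value. For $t\in[-1,1]$ we have $\sum_j\phi_j(t)=Mt$, and at most one of the numbers $\phi_j(t)$ is noninteger.

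Let $x,y\in[-1,1]^N$ satisfy $\|x-y\|^2\ge\varepsilon^2N$, so that $\|x-y\|_1\ge\varepsilon^2N/2$. Let $z^j=\phi_j(x)-\phi_j(y)$ have $s_j$ nonzero entries and $n_j$ noninteger entries. By monotonicity,
$$\sum_js_j\ge\frac12\sum_j\|z^j\|_1=\frac M2\|x-y\|_1\ge2M\beta N,\qquad \sum_j\frac{n_j}\kappa\le\frac{2N}\kappa\le M\beta N.$$
So some $j$ satisfies $s_j\ge\beta N+n_j/\kappa$, and (6) applies to this $z^j$.

*Step 3: clipping.* Take $F=M$. Then $\chi_j(t)=2Mj\,\sigma(t/(2j))$ for $j\ge1$. Thus $z^j$ is a combination of the differences $\Phi^f(x)-\Phi^f(y)$, with a coefficient vector of norm at most $3M^2$. By Cauchy–Schwarz and (6),
$$\mu(\varepsilon)\ge\frac{\rho^2\sqrt\beta}{3M^2}\ge\eta^2\lambda_C^8(\varepsilon/2)^{c/\alpha},$$
where we used $\alpha\ge2^{-1/\alpha}$. This proves (a).

*Step 4: $\tanh$.* The functions $\tanh(t/(2f))$, $f\ge1$, span a dense subspace of the odd continuous functions on $[-1,1]$. To see this, let a finite signed measure $\nu$ annihilate them. The function $a\mapsto\int\tanh(at)\,d\nu(t)$ is analytic for $|a|<\pi/2$ and its zeros accumulate at $0$, so it vanishes identically. All odd Taylor coefficients of $\tanh$ are nonzero. Thus $\nu$ annihilates the odd polynomials, and hence all odd continuous functions. Density follows from the Hahn–Banach theorem.

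Choose $F$ so that each of $\phi_1,\dots,\phi_M$ is uniformly within $\rho^2\sqrt\beta/4$ of a combination of the first $F$ of these functions. Let $B$ bound the norms of the $M$ coefficient vectors. The approximation changes $z^j$ by at most $\rho^2\sqrt{\beta N}/2$ in norm, so (6) gives $\mu(\varepsilon)\ge\rho^2\sqrt\beta/(2B)$. Both $F$ and $B$ depend only on $\lambda_C,\alpha,\varepsilon,\eta$. This proves (b). ∎

**Proof of Theorem 2.** (a) Let $k=FK$, and let $X$ be the union of the $k$-dimensional faces of $[-1,1]^N$. This set is $(k-1)$-connected, so there is an odd continuous map from the $k$-sphere to $X$ [15, Sec. 5.3]. By the Borsuk–Ulam theorem, every continuous map $X\to\mathbb R^k$ takes equal values at some pair $x,-x$.

Apply this to the $FK$ low-band coordinates of $\Phi$. At least $N-k\ge N/4$ entries of $x$ are $\pm1$, so $\|x-(-x)\|\ge\sqrt N$. For a linear bank, apply the same argument with $k=K$ to the map $x\mapsto Px$, and note that $P$ commutes with every filter.

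(b) Let $z\in\{0,\pm1\}^N$. Flatness gives $h^f(A)z=h^f_\infty z+w^f$, where
$$w^f=(h^f(A)-h^f_\infty I)Pz,\qquad \sum_f\|w^f\|^2\le4\|Pz\|^2.$$
Since $z$ is ternary,
$$\sigma(h^f_\infty z+b^f\mathbf 1)-\sigma(-h^f_\infty z+b^f\mathbf 1)=a^fz$$
for scalars with $|a^f|\le2|h^f_\infty|$. The low-band features of $z$ and $-z$ are therefore at distance at most $(2+2+2)\|Pz\|$. Hence
$$\mu(\varepsilon)\le\frac{6\|Pz\|}{\sqrt N}\quad\text{whenever $z$ has at least $\varepsilon^2N/4$ nonzero entries.} \tag{7}$$
Independent random signs on the nodes of leverage at most $\alpha$ give $\mathbb E\|Pz\|^2\le\alpha N$. This proves the second claim.

For the first claim we use the pigeonhole argument of discrepancy theory [16]. Put $\tau=4e^{-N/(8K)}$. If $\tau\ge1$, apply (7) to any sign vector.

Otherwise, cover the ball of radius $\sqrt N$ in the range of $P$ by at most $(3/\tau)^K<e^{N/8}$ balls of radius $\tau\sqrt N$. One of them contains the projections of more than $2^Ne^{-N/8}$ sign vectors. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So two of these sign vectors differ in more than $N/4$ places. Half their difference is a ternary vector $z$ with $\|Pz\|\le\tau\sqrt N$, and (7) applies. ∎

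**Proof of Theorem 3.** The link between isoperimetry and the bottom of the spectrum is classical [17]. We need a local version that is uniform in $\omega$.

Put $W=I-S_\omega/2$. Then $0\preceq W\preceq I$. The entries of $W$ are at least $1/(8\Delta)$ on the diagonal and on edges, and zero elsewhere. The implication (ii)⇒(iii) is immediate.

*(i)⇒(ii).* Put $\theta=\lambda_0/2$. Choose $R$ such that $|U_n(\theta,R)|\le\varepsilon^2N_n/16$ for all large $n$. If $i\notin U_n(\theta,R)$, its $R$-hop ball contains a nonempty set $T$ with at most $\theta|T|$ outgoing edges.

Let $u$ be the nonnegative unit vector proportional to $e^{-\Omega}\mathbf 1_T$. Then $u^{\mathsf T}S_\omega u\le\theta$, and $W^Re_i\ge(8\Delta)^{-R}u$ entrywise. The spectral theorem and Jensen's inequality give, for every integer $t\ge1$,
$$\ell_i(S_\omega,\lambda_0)+(1-\lambda_0/2)^t\ \ge\ [W^{2R+t}]_{ii}\ \ge\ (8\Delta)^{-2R}u^{\mathsf T}W^tu\ \ge\ (8\Delta)^{-2R}(1-\lambda_0/4)^t.$$
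Taking $t$ large yields $\ell_i(S_\omega,\lambda_0)\ge\alpha$ for some $\alpha>0$ that depends only on $\Delta,R,\lambda_0$. So $S_\omega$ is $(\alpha,\varepsilon)$-covered for every $\omega$ and all large $n$. Theorem 1(b) gives (ii).

*(iii)⇒(i).* Suppose the sequence is not amenable. Then there are $\theta,p\in(0,1]$ such that, for each $R$, we have $|U_n(\theta,R)|\ge pN_n$ for infinitely many $n$.

Let $i\in U_n(\theta,R)$, and let $u$ be supported in its $R$-hop ball. Integrating over the level sets of $u^2$ and applying Cauchy–Schwarz gives
$$\theta\|u\|^2\le\sum_{\text{edges }jk}|u_j^2-u_k^2|\le\sqrt{2\Delta\,u^{\mathsf T}L_nu}\ \|u\|.$$
Applying this to $e^\Omega u$ shows that $u^{\mathsf T}S_\omega u\ge b\|u\|^2$, where $b=\theta^2/(8\Delta^2)$. Thus $\|Wu\|^2\le u^{\mathsf T}Wu\le(1-b/2)\|u\|^2$. Set $\lambda_C=b/4$ and iterate from $e_i$ to obtain
$$(1-\lambda_C)^R\,\ell_i(S_\omega,\lambda_C)\le\|W^Re_i\|^2\le(1-b/2)^R.$$
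With $q=(1-b/2)/(1-b/4)<1$, this says that
$$\ell_i(S_\omega,\lambda_C)\le q^R\qquad\text{for all }i\in U_n(\theta,R). \tag{8}$$

Now fix a GNN with $F$ output features, and fix $\zeta>0$. Approximate its responses uniformly on $[-2,2]$ by polynomials. All features have norm $O(\sqrt{N_n})$ and $\sigma$ is Lipschitz. We can therefore ensure that the output changes by at most $\zeta\sqrt{N_n}$, for all $n$, $\omega$ and $x\in[-1,1]^{N_n}$. The resulting network $\tilde\Phi$ has a finite receptive radius $r$, and its output entries are bounded independently of $n$ and $\omega$.

Fix $\omega$ and $R$, and take $n$ such that $U=U_n(\theta,R+r)$ has at least $pN_n$ nodes. Let $x$ and $y$ have independent uniform signs on $U$ and zeros elsewhere.

The vector $w^f=\tilde\Phi^f(x)-\tilde\Phi^f(y)$ has mean zero. It is supported within distance $r$ of $U$, hence in $U_n(\theta,R)$. Its entries are bounded, and any two at distance greater than $2r$ are independent. Its covariance matrix therefore has norm at most a constant $a$ that does not depend on $n,\omega,R$. By (8),
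$$\mathbb E\|Pw^f\|^2\le aq^RN_n.$$
With probability at least $1/2$, the signals differ on at least half of $U$, and then $\|x-y\|^2\ge pN_n$. Some such pair has $\sum_f\|Pw^f\|^2\le2Faq^RN_n$. The original network thus satisfies
$$\mu(\sqrt p)\le2\zeta+\sqrt{2Faq^R}$$
for every $\omega$ and infinitely many $n$. Taking $\zeta$ small and then $R$ large contradicts (iii). ∎

**Proof of Corollary 1.** Let $z\in\{\pm1\}^N$ be the checkerboard signal, so that $Sz=z$.

On the unperturbed grid, filters and pointwise maps preserve $\operatorname{span}\{\mathbf 1,z\}$. A one-step translation commutes with the network, fixes $\mathbf 1$, and sends $z$ to $-z$. The outputs at $z$ and $-z$ therefore differ by multiples of $z$. Since $Pz=0$, the margin is zero.

On the perturbed grid,
$$(1-\lambda_C)\|Pz\|\le\|(S_\omega-I)z\|\le3\eta\sqrt N,$$
so (7) gives $\mu^*\le36\eta$.

It remains to estimate the leverages. With $W=I-S_\omega/2$, the matrix
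$$e^\Omega We^{-\Omega}=I-e^{2\Omega}L/(8d)$$
is the transition matrix of a random walk with edge conductances $1/(8d)$ and loop conductances $e^{-2\omega_i}-1/4\in[1/3,2]$. Lift this walk periodically to $\mathbb Z^d$.

Delmotte's Gaussian bounds [18] apply to nearest-neighbor walks on $\mathbb Z^d$ whose edge and loop conductances lie between two positive constants. For $t\ge1$ they give
$$p_t(i,i)\ge D^{-1}t^{-d/2},\qquad p_t(i,j)\le Dt^{-d/2}e^{-|i-j|^2/(Dt)},$$
where here $D$ depends only on $d$. Summing over the periodic copies of $i$ shows that $[W^t]_{ii}\asymp_d t^{-d/2}$ for $1\le t\le n^2$.

For $\lambda\in(0,1]$, the spectral theorem gives
$$[W^{2t}]_{ii}-e^{-\lambda t/2}[W^t]_{ii}\ \le\ \ell_i(S_\omega,\lambda)\ \le\ (1-\lambda/2)^{-t}[W^t]_{ii}.$$
Take $t=\lceil1/\lambda\rceil$ on the right. On the left take $t=\lceil D'/\lambda\rceil$, with $D'$ large in terms of $d$. For large $n$ this yields $\ell_i(S_\omega,\lambda)\asymp_d\lambda^{d/2}$, uniformly in $i$ and $\omega$.

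Consequently $K/N\asymp_d\lambda_C^{d/2}$, and $S_\omega$ is $(\alpha,1)$-covered with $\alpha\asymp_d\lambda_C^{d/2}$. Theorem 2(b) gives the remaining upper bound. Theorem 1(a) gives the lower bound and the width, since $\lambda_C^8\ge\exp(-16\lambda_C^{-d/2})$. ∎
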